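# A Boundary-Layer Proof of Control Barrier Function based Attack-Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the attack-recovery theorem of Garg, Sanfelice and Cardenas for differential inclusions under actuator attacks. Given a compact safe set, a bounded disturbance and a worst-case control barrier function (CBF) inequality near the boundary, the theorem provides a switching controller that keeps safe every solution starting in the interior. We observe that the adaptive detector always fires in a thin layer inside the boundary. Safety then follows from one scalar differential inequality, with no Taylor expansion and no case analysis on the attack. The argument covers the boundary detector when the secure nominal and recovery laws agree on the layer, and the adaptive detector for arbitrary nominal laws. Complete solutions exist under the original lower semicontinuity hypothesis, imposed on each closed-loop mode in use. All maximal solutions are complete if these modes are also locally bounded, which is then automatic for single-valued dynamics. Two examples show that neither condition can simply be dropped.

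## I. Introduction

### A. Motivation

A cyber-physical system must remain safe even when an adversary controls some of its actuators. A proactive defense treats those actuators as hostile at all times [10]. A reactive defense runs a nominal controller and switches to a recovery controller when a detector raises a flag. Garg, Sanfelice and Cardenas [1], [2] build such a detector from a backward difference of a CBF $B$. Their main result, [1, Theorem 1], states that suitable feedback laws keep the switched system in the safe set $K=\{B\le 0\}$ for all time.

The proof in [1] has four cases, according to whether an attack is present and whether it is flagged. The case of an unflagged attack rests on an error bound between the backward difference and the true derivative of $B$. That bound comes from a Taylor formula with generalized Hessians and an assumed second-order bound along solutions. The other cases use minimizing feedback laws and invariance criteria. The conference version [2] has the same four cases and uses the classical Taylor formula. We know of no other proof.

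Switching to a certified backup controller goes back to the Simplex architecture [3]. Barrier-based switching rules have been derived from reachability [4], from Taylor bounds [5], and from thresholds with hysteresis [6], [7]. The closest to our argument is [6], where the backup controller acts on a level set near the boundary and strictly decreases the barrier. The exponential barrier inequality that we integrate is also standard [8], [9]. What we add is the observation that the detector of [1] already contains a threshold rule, so its accuracy never has to be analyzed.

### B. Contributions

Throughout, $K$ is compact, $B$ is continuously differentiable, the disturbance is bounded, and the worst-case CBF inequality of [1] holds near $\partial K$.

1. We show by one inequality that the adaptive detector fires throughout a boundary layer, as long as the past states are safe (Lemma 3).
2. We deduce the safety assertion of [1, Theorem 1], with an explicit margin (Theorem 1). We use no second derivatives, no attainment of infima and no CBF condition for the nominal system. With the adaptive detector, the nominal laws are arbitrary.
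3. We prove the assertion that solutions exist for all time, under the closed-loop regularity hypothesis of [1]. For set-valued dynamics, completeness of *every* maximal solution also needs a bound on the velocities, without which it is false.

The proof consists of Lemma 3 and the argument following Theorem 1. The only results it cites are two classical existence theorems, and these play no part in safety.

### C. Organization and Notation

Section II sets up the problem. Section III treats detection, and Section IV proves the theorem. Section V constructs regular recovery laws, Section VI gives the two examples, and Section VII concludes.

*Notation:* We write $\mathbb R_+=[0,\infty)$, $|\cdot|$ for the Euclidean norm, and $\operatorname{int}(K)$ and $\partial K$ for interior and boundary. Statements in [1] are numbered as in its extended version, which treats differential inclusions.

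## II. Problem Formulation

### A. System Model

The system is
$$\dot x\in F(x,u)+d(t,x),\qquad u=(u_v,u_s)\in\mathcal U=\mathcal U_v\times\mathcal U_s, \tag{1}$$
where $F:\mathcal D\times\mathcal U\rightrightarrows\mathbb R^n$ has nonempty values and $d$ is a disturbance. A solution is a locally absolutely continuous function, defined on an interval starting at $0$, that satisfies (1) almost everywhere. It is *maximal* if it has no proper extension, and *complete* if $\operatorname{dom}x=\mathbb R_+$.

Let $B:\mathbb R^n\to\mathbb R$ be continuously differentiable, and let the safe set $K=\{B\le0\}\subset\mathcal D$ be compact. Let $l_B>0$ be a Lipschitz constant of $B$ on $K$, and put $K_c=\{B\le-c\}$.

### B. Attacker Model

The attacker chooses a set of times $\mathcal T_a$ and a signal $u_a:\mathbb R_+\to\mathcal U_v$. The detector of Section III produces a set $\mathcal T_d$ of flagged times. Given nominal laws $\lambda_v:\mathbb R^n\to\mathcal U_v$, $\lambda_s:\mathbb R^n\to\mathcal U_s$ and a recovery law $k_s:\mathbb R^n\to\mathcal U_s$, the vulnerable and secure inputs are
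$$u_v(t,x)=\begin{cases}u_a(t),&t\in\mathcal T_a,\\ \lambda_v(x),&t\notin\mathcal T_a,\end{cases}\qquad u_s(t,x)=\begin{cases}k_s(x),&t\in\mathcal T_d,\\ \lambda_s(x),&t\notin\mathcal T_d.\end{cases} \tag{2}$$
The closed loop thus has an unflagged mode and a flagged mode:
$$\begin{aligned}G_0(t,x)&=F\big(x,(u_v(t,x),\lambda_s(x))\big)+d(t,x),\\ G_1(t,x)&=F\big(x,(u_v(t,x),k_s(x))\big)+d(t,x).\end{aligned} \tag{3}$$

The first assumption combines the disturbance bound of [1] with [1, Assumption 4].

**Assumption 1.** There are $\delta,\bar c>0$ such that $|d|\le\delta$ and the function
$$H(x,u_s):=l_B\delta+\sup_{u_v\in\mathcal U_v}\ \sup_{\zeta\in F(x,(u_v,u_s))}\nabla B(x)\cdot\zeta \tag{4}$$
satisfies
$$\inf_{u_s\in\mathcal U_s}H(x,u_s)\le0\qquad\forall x\in K\setminus\operatorname{int}(K_{\bar c}). \tag{5}$$

The second is the regularity part of [1, Assumption 1], written mode by mode. As in [1], it concerns the closed loop, and hence the feedback laws that are applied. We use it only for existence of solutions.

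**Assumption 2.** The maps $G_0$ and $G_1$ are lower semicontinuous on $\mathbb R_+\times\operatorname{int}(K)$, with nonempty, closed and convex values.

### C. Mathematical Preliminaries

We recall two classical results.

**Lemma 1** (Michael [11]). *A lower semicontinuous set-valued map from a metric space to $\mathbb R^n$ with nonempty, closed and convex values has a continuous selection.*

**Lemma 2** (Peano–Carathéodory [12, Ch. I]). *Let $O\subset\mathbb R^n$ be open. Let $h:\mathbb R_+\times O\to\mathbb R^n$ be locally bounded, measurable in $t$ and continuous in $x$. From each $(t_0,x_0)\in\mathbb R_+\times O$, the equation $\dot x=h(t,x)$ has a solution that either is defined on $[t_0,\infty)$, or is defined on a bounded interval $[t_0,t_1)$ and lies in no compact subset of $O$.*

## III. Attack Detection

### A. The Two Detectors

Fix any $\tau,\eta,\overline T>0$ and $\bar\delta\in\mathbb R$. In [1], $\eta$ is a second-order bound and $\overline T$ is the longest duration of an attack, but we need neither property. For a solution $x$, set $x(t)=x(0)$ for $t<0$ and define
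$$b(t)=B(x(t)),\qquad \hat{\dot B}(t)=\frac{b(t)-b(t-\tau)}{\tau}. \tag{6}$$
The statement of [1, Theorem 1] refers to the *boundary test*
$$x(t)\in\partial K,\qquad \hat{\dot B}(t)>-\frac{\eta\tau}{2}, \tag{7}$$
whereas its proof uses the *adaptive test*
$$x(t)\in K\setminus\operatorname{int}(K_{\bar c}),\qquad \hat{\dot B}(t)\ge-\bar\delta\, b(t)-\frac{\eta\tau}{2}. \tag{8}$$
We treat both. With either test, a flag is held for a window of length $\overline T$. Starting from $\hat t_d^{\,0}=-\overline T$, and with $\inf\emptyset=\infty$, let
$$\hat t_d^{\,j}=\inf\{t\ge\hat t_d^{\,j-1}+\overline T\mid\text{the test holds at }t\},\qquad \mathcal T_d=\bigcup_{j\ge1}[\hat t_d^{\,j},\hat t_d^{\,j}+\overline T). \tag{9}$$
By construction, every time at which the test holds belongs to $\mathcal T_d$.

**Remark 1.** We have fixed two conventions. First, the detector is armed at time $0$ and again at the end of each window. The adaptive recursion printed in [1] waits for a visit to $\partial K_{\bar c}$ and restarts from $\hat t_d^{\,j-1}$, so read literally it would repeat its first value. Second, the inequality in (8) is non-strict, so that the infimum in (9) is attained. Lemma 3 gives the strict inequality, so safety holds with either form. Neither convention affects our result for the boundary test, which will never fire.

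### B. Detection in a Boundary Layer

Fix any $\varepsilon$ with
$$0<\varepsilon<\bar c,\qquad \Big(\frac1\tau+|\bar\delta|\Big)\varepsilon\le\frac{\eta\tau}{2}, \tag{10}$$
and define the layer
$$L=\{x\mid-\varepsilon<B(x)<0\}\subset K\setminus K_{\bar c}.$$

**Lemma 3.** *If $x(t-\tau)\in K$ and $x(t)\in L$, then the adaptive test (8) holds at $t$.*

*Proof.* Since $b(t-\tau)\le0$ and $-\varepsilon<b(t)<0$,
$$\hat{\dot B}(t)+\bar\delta\, b(t)\ \ge\ \Big(\frac1\tau+|\bar\delta|\Big)b(t)\ >\ -\frac{\eta\tau}{2}.\qquad\blacksquare$$

In other words, the flag is up in the layer whether or not an attack is under way.

## IV. Attack Recovery

### A. Switching Control Law for Recovery

We can now state the main result.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $a>0$. There is a law $k_s:\mathbb R^n\to\mathcal U_s$ such that*
$$H(x,k_s(x))\le-aB(x)\qquad\forall x\in L. \tag{11}$$
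*Take any such $k_s$, any $\lambda_v$, and either*

- *(a) the boundary test (7) and any $\lambda_s$ that equals $k_s$ on $L$, or*
- *(b) the adaptive test (8) and any $\lambda_s$.*

*Then the following hold for every attack and every solution $x$ of (1), (2), (9) with $x(0)\in\operatorname{int}(K)$.*

1. *The number $\mu=\min\{\varepsilon,-B(x(0))\}$ is positive, and*
$$B(x(t))\le-\mu e^{-at}\qquad\forall t\in\operatorname{dom}x. \tag{12}$$
*In particular, $x$ stays in $\operatorname{int}(K)$.*
2. *Under Assumption 2, if $\operatorname{dom}x=[0,T]$ with $T\ge0$, then $x$ extends to a complete solution. In particular, a complete solution starts from every point of $\operatorname{int}(K)$.*
3. *Under Assumption 2, if $G_0$ and $G_1$ are locally bounded on $\mathbb R_+\times\operatorname{int}(K)$ and $x$ is maximal, then $\operatorname{dom}x=\mathbb R_+$.*

*In case (a), the hypotheses on $G_1$ are not needed.*

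*Proof.* For $x\in L$, the infimum in (5) is smaller than the positive number $-aB(x)$. Hence some value $k_s(x)$ satisfies (11). Define $k_s$ arbitrarily outside $L$.

1) First, $b(0)<0$. Otherwise the interior point $x(0)$ of $K$ would be a local maximum of $B$. Then $\nabla B(x(0))=0$ and $H(x(0),\cdot)\equiv l_B\delta>0$, contrary to (5).

Let $t\in\operatorname{dom}x$ be such that $b<0$ on $[0,t)$. Let $s$ be the last time in $[0,t]$ with $b(s)\le-\mu$, which exists because $b(0)\le-\mu$. On $(s,t)$ the state lies in $L$, so the secure input is $k_s(x)$. This holds by the choice of $\lambda_s$ in case (a), and by Lemma 3 in case (b). Since $|\nabla B\cdot d|\le l_B\delta$ on $L$, whatever the vulnerable input is, we have
$$\dot b\le H(x,k_s(x))\le-ab\qquad\text{almost everywhere on }(s,t).$$
As $b$ is absolutely continuous on $[s,t]$, it follows that
$$e^{at}b(t)\le e^{as}b(s)\le-\mu .$$
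A first zero of $b$ would be such a time $t$ and would violate this inequality. So $b$ has no zero, and (12) holds for all $t\in\operatorname{dom}x$. In case (a), it follows that no flag is ever raised and only $G_0$ is used.

2) By Lemma 1, choose a continuous selection $h_q$ of each mode $G_q$ in use. Continue $x$ from time $T$ as follows. Inside a window, solve $\dot x=h_1(t,x)$ until the window ends. Outside a window, solve $\dot x=h_0(t,x)$ until the test first holds. This is well defined because (8) is a closed condition and (7) never holds.

Each step extends $x$ as a closed-loop solution. By (12), up to any finite time $T'$ it stays in the compact set $\{B\le-\mu e^{-aT'}\}\subset\operatorname{int}(K)$. By Lemma 2, each step therefore lasts until the next switch, or forever. Windows have length $\overline T$, so the switches do not accumulate, and the extension is complete.

3) By 2), $\operatorname{dom}x=[0,T)$ for some $T\le\infty$. If $T<\infty$, then (12) places the graph of $x$ in a compact subset of $\mathbb R_+\times\operatorname{int}(K)$. Then $\dot x$ is essentially bounded, so $x$ is Lipschitz and extends to $[0,T]$. This contradicts maximality. $\blacksquare$

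### B. Relation to the Original Statement

Theorem 1 of [1] assumes $F\in\mathcal C^1$, $B\in\mathcal C^2$, the conditions restated in Assumptions 1 and 2, and a nominal CBF condition [1, Assumption 3]. It asserts that there are laws $\lambda_v,\lambda_s,k_s$ for which, under the boundary test, trajectories from $\operatorname{int}(K)$ stay in $K$ and are defined on $\mathbb R_+$.

This is case (a), for example with $\lambda_s=k_s$. Item 1) gives safety, and item 2) gives continuation to $\mathbb R_+$, with no further hypothesis. The local boundedness in item 3) is available in both of the following settings.

- If $F$ is single-valued, Assumption 2 says that the modes are continuous, so they are locally bounded.
- If $F$ is set-valued, [1] does not define $F\in\mathcal C^1$. It suffices that $F$ be continuous with compact values and that $\mathcal U_v$ be compact, in line with the bounded attacker of [1]. Any laws will do if $\mathcal U_s$ is compact. Otherwise, take $\lambda_s=k_s$ from Lemma 4 below.

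For set-valued dynamics with no bound at all, item 2) cannot be strengthened to item 3); see Example 2.

**Remark 2.** Case (a) is the proactive defense of [10], confined to an arbitrarily thin layer. For control-affine systems, the laws constructed in [1] can themselves be taken with $\lambda_s=k_s$, since both minimize the same linear function of $u_s$. Case (b) is the reactive statement at which the proof in [1] aims. It covers every nominal law, and it covers the worst-case minimizer used as $k_s$ in [1] whenever that minimizer exists.

## V. Recovery Control Synthesis

Safety needs no regularity of $k_s$. When regularity is wanted, it follows from a partition of unity, as in Artstein's theorem [13].

**Lemma 4.** *Suppose that Assumption 1 holds, $F$ is continuous with compact values, and $\mathcal U_v$ is compact. For each $a>0$, some Borel law satisfying (11) takes finitely many values on each compact subset of $\operatorname{int}(K)$. If $\mathcal U_s$ is convex and $H$ is convex in $u_s$, some law satisfying (11) is smooth on $\operatorname{int}(K)$.*

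*Proof.* Each $H(\cdot,v)$ is continuous. By (5) and $\varepsilon<\bar c$, the open sets
$$O_v=\{x\in\operatorname{int}(K)\mid B(x)<-\varepsilon\ \text{ or }\ H(x,v)<-aB(x)\},\qquad v\in\mathcal U_s,$$
cover $\operatorname{int}(K)=\{B<0\}$. Take a locally finite smooth partition of unity $\{\rho_i\}_{i\ge1}$ on $\operatorname{int}(K)$ with $\operatorname{supp}\rho_i\subset O_{v_i}$. For the first claim, let $k_s(x)=v_i$ for the least $i$ with $\rho_i(x)>0$. For the second, let $k_s=\sum_i\rho_iv_i$. In both cases, extend $k_s$ by a constant outside $\operatorname{int}(K)$. $\blacksquare$

For control-affine systems, this removes the need for Assumption 2.

**Corollary 1.** *Let $F(x,u)=\{f(x)+g(x)u\}$, with $f,g,d$ continuous, $\mathcal U_v$ compact and $\mathcal U_s$ convex, and suppose that Assumption 1 holds. Take the smooth law of Lemma 4, and nominal laws as in (a) or (b) that are continuous on $\operatorname{int}(K)$. Then, for all measurable $\mathcal T_a$ and $u_a$, a solution starts from each point of $\operatorname{int}(K)$, and every maximal such solution is complete and satisfies (12).*

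*Proof.* The modes $G_0,G_1$ are single-valued, locally bounded, measurable in $t$ and continuous in $x$. They can therefore serve as $h_0,h_1$ in the proof of Theorem 1. $\blacksquare$

## VI. Case Studies

The two examples concern existence for all time. In both, $B(x)=|x|^2-1$, $l_B=2$, $d=0$ and $\delta=\bar c=1/2$.

**Example 1** (Assumption 2 cannot be omitted). Let $n=1$, $\mathcal U_v=[0,1]$, $\mathcal U_s=\{-1,1\}$ and
$$F(x,u)=(u_v-1)x+u_vu_s .$$
For $1/2\le x^2\le1$, the choice $u_s=-\operatorname{sgn}x$ gives $H\le1-2x^2\le0$, so Assumption 1 holds. Let $\overline T=6$, and let $u_a=1$ on $\mathcal T_a=[0,6)$.

Suppose that some Borel laws admit a complete solution in $K$. Either $[0,3)$ is entirely unflagged, or $[3,6)$ is entirely flagged. So on an interval $[s,s+3)$ we have $\dot x=\kappa(x)$ for a single Borel function $\kappa$ with values $\pm1$. A change of variables gives
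$$3=\int_s^{s+3}\kappa(x(t))\,\dot x(t)\,dt=\int_{x(s)}^{x(s+3)}\kappa(y)\,dy\le2,$$
a contradiction. Thus smoothness of $F$ and $B$ cannot replace a hypothesis on the closed loop.

**Example 2** (Local boundedness cannot be omitted from item 3). Let $n=2$, let $J$ be the rotation by $\pi/2$, let $\mathcal U_v=\mathbb R$, and let
$$F(x,u)=\{-x+r\,u_vJx\mid -1\le r\le1\}.$$
Then $H=1-2|x|^2$, so Assumption 1 holds. Let $u_a(t)=(1-t)^{-2}$ on $\mathcal T_a=[0,1)$. Assumption 2 holds for every continuous $\lambda_v$. However, whatever the feedback laws are,
$$x(t)=e^{-t}\exp\!\Big(\frac{t}{1-t}J\Big)x(0),\qquad 0<|x(0)|<1,$$
is a solution on $[0,1)$ with no limit as $t\to1$. It is safe and maximal, but not complete.

## VII. Conclusion

We proved the attack-recovery theorem of [1] by showing that the recovery input acts throughout a boundary layer and integrating one inequality there. Safety needs only Assumption 1. Closed-loop regularity and boundedness enter only when solutions are continued for all time. As in [1, Theorem 1], the state is monitored exactly and continuously, and a flag takes effect at once. Since the layer in (10) has depth at most $\eta\tau^2/2$, measurement noise and actuation delay would require a separate analysis.

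## References

[1] K. Garg, R. G. Sanfelice, and A. A. Cardenas, "Control barrier function based attack-recovery with provable guarantees," arXiv:2204.03077, extended version.

[2] K. Garg, R. G. Sanfelice, and A. A. Cardenas, "Control barrier function-based attack-recovery with provable guarantees," in *Proc. IEEE Conference on Decision and Control*, 2022, pp. 4808–4813.

[3] D. Seto, B. Krogh, L. Sha, and A. Chutinan, "The Simplex architecture for safe on-line control system upgrades," in *Proc. American Control Conference*, 1998.

[4] J. Yang, M. A. Islam, A. Murthy, S. A. Smolka, and S. D. Stoller, "A Simplex architecture for hybrid systems using barrier certificates," in *Proc. SAFECOMP*, 2017.

[5] A. Damare, S. Roy, S. A. Smolka, and S. D. Stoller, "A barrier certificate-based Simplex architecture with application to microgrids," arXiv:2202.09710, 2022.

[6] G. C. Thomas, B. He, and L. Sentis, "Safety control synthesis with input limits: A hybrid approach," arXiv:1802.10188, 2018.

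[7] P. K. Wintz and R. G. Sanfelice, "Forward invariance-based hybrid control using uncertified controllers," in *Proc. IEEE Conference on Decision and Control*, 2023.

[8] H. Kong, F. He, X. Song, W. N. N. Hung, and M. Gu, "Exponential-condition-based barrier certificate generation for safety verification of hybrid systems," in *Proc. Computer Aided Verification*, 2013.

[9] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Transactions on Automatic Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[10] K. Garg, A. A. Cardenas, and R. G. Sanfelice, "Sampling-based computation of viability domain to prevent safety violations by attackers," in *Proc. IEEE Conference on Control Technology and Applications*, 2022, pp. 720–725.

[11] E. Michael, "Continuous selections. I," *Annals of Mathematics*, vol. 63, no. 2, pp. 361–382, 1956.

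[12] J. K. Hale, *Ordinary Differential Equations*, 2nd ed. Krieger, 1980.

[13] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Analysis*, vol. 7, no. 11, pp. 1163–1173, 1983.
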